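# A Short Proof of Convergence for Estimated Fixed Point Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Orestes (2019), which makes five claims about iterating a consistent estimator of a contraction. The theorem is false as printed: we give an example that meets its assumptions and violates all five claims. The missing hypothesis is a form of stochastic equicontinuity. With it, all five follow from one induction, using a finite net and the triangle inequality. We also show that the hypothesis is necessary, so the proof covers every case in which the theorem's conclusions hold. For LASSO and kernel regression with suitable deterministic tuning and a new sample at each step, four of the five claims hold without it.

**Keywords:** DSGE models; Contraction mappings; Random operators; Stochastic equicontinuity

## 1 Introduction

Solving a dynamic economic model often amounts to finding a function $f^*$ with

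$$\Gamma(f^*)=f^*,$$

where $\Gamma$ is a contraction that is expensive to evaluate. Orestes (2019) replaces $\Gamma$ with an approximation, estimates that approximation from random states, and iterates the estimate. His main theorem (his Proposition 2) asserts that the iterates are consistent, converge uniformly on compact sets, contract asymptotically, obey an additive error bound, and approach $f^*$.

In this paper we give a short proof of these five conclusions. They cannot be proved from the printed assumptions, as Section 3.1 shows. The original argument bounds a Lipschitz ratio for each *fixed* pair of functions (his Lemma 3). It then uses that bound for random pairs (his Lemma 4) and for all pairs at once (his Lemma 6). It thereby takes for granted the stochastic equicontinuity to which the text appeals.

We therefore state equicontinuity as a hypothesis, and prove that the theorem's own conclusions imply it. No weaker hypothesis can repair the theorem.

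The simplification is to prove uniform convergence first, by induction from step zero. The other four claims then take a line or two each. This replaces the original chain of eight lemmas. It needs no contraction estimate for the random operators, no fixed points of the approximate operators, and no external uniform convergence theorem. It also slightly sharpens the error bound. The entire proof is Section A.1.

The closest other work is on iterated random operators. Gupta, Chen, Pi and Tendolkar (2019), following Karr (1975), obtain consistency of the iterates from weak convergence of the laws of Markov chain trajectories. They then pass to an error bound by the triangle inequality, as we do. Their operators are independent across steps, while our main proof needs neither independence nor weak convergence. Gupta, Jain and Glynn (2018) use invariant measures and stochastic dominance to study the opposite order of limits, which we do not address. For rates in the case of Bellman operators, see Munos and Szepesvári (2008) and Kristensen et al. (2019).

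Our tools are classical. The finite net argument is that of Arzelà and Ascoli. Its stochastic form, including the necessity of equicontinuity on a fixed compact set, is in Newey (1991); see also Andrews (1992) and Pötscher and Prucha (1994). We apply it to inputs that may leave the compact set, as the iterates do. The error recursion for a perturbed contraction is also standard (Ostrowski, 1967).

Section 2 states the results, Section 3 gives two counterexamples, and Section 4 concludes. Proofs are in the Appendix.

## 2 Theoretical Framework

### 2.1 Overview

Let $\mu$ be a probability measure on $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal H=L^2(\mu)$ be the separable Hilbert space of candidate solutions, with norm $\|\cdot\|$. Given operators $\Gamma,\Pi_J:\mathcal H\to\mathcal H$, put $\Omega_J=\Pi_J\circ\Gamma$ and write $\Omega_J^{(s)}$ for its $s$-th iterate.

An estimator $\widehat\Omega_{n,J}(f)\in\mathcal H$ is a jointly measurable function of $f$ and a random sample. The probability space is complete, so the suprema below are measurable (see Section A.2).

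We write $\widehat\Omega^{(s)}_{n,J}(f)$ for the result of $s$ successive applications of the estimator, starting from $f$. The samples used at different steps have the same distribution and may depend on each other in any way. This includes reusing one sample, as in the original theorem, and redrawing it, as in the original algorithms. Unless stated otherwise, limits are taken as $n\to\infty$ with $s$ and $J$ fixed.

### 2.2 Assumptions

The first four assumptions are those of Orestes (2019).

**Assumption 1. (Contraction)** $\Gamma$ has Lipschitz constant $\kappa<1$. Its fixed point is $f^*$.

**Assumption 2. (Approximation space)** $\Pi_J$ takes values in $\mathcal G_J$, where the sets $\mathcal G_J$ increase and have dense union in $\mathcal H$.

**Assumption 3. (Approximation operator)** Each $\Pi_J$ is non-expansive, and $\Pi_J\circ\Gamma\to\Gamma$ as $J\to\infty$, uniformly on compact sets.

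**Assumption 4. (Consistency)** $\widehat\Omega_{n,J}(f)\xrightarrow{p}\Omega_J(f)$ for every $J$ and every $f\in\mathcal H$.

The original display defining non-expansiveness carries a factor $\kappa$. We read this as a misprint, since the text offers projections and the identity as examples. Our positive results hold under either reading.

To state the missing hypothesis, define for $\mathcal F\subseteq\mathcal H$

$$w_n(\mathcal F,\delta)=\sup\big\{\|\widehat\Omega_{n,J}(g)-\widehat\Omega_{n,J}(f)\|:\ f\in\mathcal F,\ g\in\mathcal H,\ \|g-f\|\le\delta\big\}.$$

**Assumption E. (Stochastic equicontinuity)** For every $J$, compact $\mathcal F$ and $\varepsilon>0$,

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(w_n(\mathcal F,\delta)>\varepsilon\big)=0.$$

This condition concerns a single step and does not involve $\Omega_J$. It holds whenever the Lipschitz constant of $\widehat\Omega_{n,J}$ is $O_p(1)$, which is the property the original proof implicitly uses.

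### 2.3 General Results

The first proposition is the corrected main theorem. Let $a_J=\|f^*-\Pi_J(f^*)\|$.

**Proposition 1.** *Under Assumptions 1–4 and E, the following hold for all $J$, all $s\ge1$ and all $f,g\in\mathcal H$.*

*(i) (Consistency)* $\widehat\Omega^{(s)}_{n,J}(f)\xrightarrow{p}\Omega^{(s)}_J(f)$.

*(ii) (Uniform convergence) For every compact $\mathcal F\subseteq\mathcal H$,*

$$\sup_{h\in\mathcal F}\|\widehat\Omega^{(s)}_{n,J}(h)-\Omega^{(s)}_J(h)\|\xrightarrow{p}0.$$

*(iii) (Contraction)*

$$\|\widehat\Omega^{(s)}_{n,J}(f)-\widehat\Omega^{(s)}_{n,J}(g)\|\le(o_p(1)+\kappa^s)\|f-g\|.$$

*(iv) (Error bound)*

$$\|\widehat\Omega^{(s)}_{n,J}(f)-f^*\|\le o_p(1)+\kappa^s\|f-f^*\|+\frac{1-\kappa^s}{1-\kappa}\,a_J.$$

*(v) (Limits) $\widehat\Omega^{(s)}_{n,J}(f)\xrightarrow{p}f^*$ when first $n\to\infty$ and then $s,J\to\infty$.*

These are the original conclusions, except that the original (iv) has the larger term $a_J/(1-\kappa)$.

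**Remark 1.** As in the original proof, the $o_p(1)$ term in (iii) may depend on $f$ and $g$. This is unavoidable. For a unit vector $e$, the maps $f\mapsto f/2+n^{-1}\sin(n^2\langle f,e\rangle)e$ converge uniformly to $f/2$ and satisfy Assumption E, but their Lipschitz constants diverge.

The second proposition shows that adding Assumption E loses no valid case.

**Proposition 2.** *Under Assumptions 1–4, conclusions (i)–(v) all hold if and only if Assumption E holds.*

### 2.4 Applications

Now let the functions take values in $\mathbb R^m$, and let each sample consist of i.i.d. draws $x_1,\dots,x_n$ from $\mu$. Put $\|h\|_n^2=n^{-1}\sum_i|h(x_i)|^2$. So that sampled values make sense, fix a jointly measurable version of $(f,x)\mapsto\Gamma(f)(x)$.

We consider estimators that almost surely satisfy

$$\|\widehat\Omega_{n,J}(f)-\widehat\Omega_{n,J}(g)\|\le C_n\|\Gamma(f)-\Gamma(g)\|_n\quad\text{for all }f,g.\tag{R}$$

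Here $C_n=O_p(1)$ depends only on $J$ and the sample. We allow $C_n=\infty$ with probability tending to zero, and on that event (R) imposes nothing.

**Proposition 3.** *Suppose that Assumptions 1–4 and (R) hold.*

*(a) If the samples at different steps are independent, then (i), (iii), (iv) and (v) hold.*

*(b) Suppose that $|\Gamma(f)(x)-\Gamma(g)(x)|\le L(x)\|f-g\|$ for all $f,g,x$, with $L$ square integrable. Then Assumption E holds, and hence so do (i)–(v), whatever the dependence between steps.*

By Cauchy–Schwarz, a Bellman operator satisfies the inequality in (b) if its transition densities with respect to $\mu$ are bounded in $L^2(\mu)$.

Both estimators of Orestes (2019) satisfy (R) under suitable deterministic tuning. We make no claim about tuning by cross validation or likelihood.

**Proposition 4.** *Condition (R) holds for the following regressions of $\Gamma(f)(x_i)$ on $x_i$.*

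*(a) (High-dimensional projection) The LASSO on $\psi_1,\dots,\psi_J\in L^2(\mu)$, with or without standardization and an intercept, for any deterministic penalties $\lambda_n\ge0$.*

*(b) (Reproducing kernel) Least squares with penalty $\lambda_n\|\cdot\|_{\mathcal G}^2$ in a fixed separable reproducing kernel Hilbert space $\mathcal G$ with bounded measurable kernel, for deterministic $\lambda_n>0$ with $\inf_n n\lambda_n^2>0$.*

## 3 Examples

### 3.1 Assumptions 1–4 imply none of the five conclusions

Take $\Gamma(f)=f/2$ and $\mathcal G_J=\mathcal H$, and let $\Pi_J$ be the identity. Assumptions 1–3 hold, with $f^*=0$ and $a_J=0$. Fix a unit vector $e$ and define the continuous, deterministic operators

$$\widehat\Omega_{n,J}(f)=\frac f2+\varphi_n(\|f\|)\,e,\qquad \varphi_n(t)=\frac1n+\frac{2n^2t}{1+n^3t^3}.$$

We have $\varphi_n(0)=1/n$ and

$$0\le\varphi_n(t)\le\frac1n+\frac{2}{nt^2}\qquad(t>0),\tag{1}$$

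so Assumption 4 holds.

Start from $0$. The first iterate is $e/n$. Since $\varphi_n(1/n)>n$ and $\varphi_n\ge0$, it follows that

$$\|\widehat\Omega^{(s)}_{n,J}(0)\|\ge2^{2-s}n\to\infty\qquad\text{for every }s\ge2\text{ and every }J.$$

But $\Omega_J^{(s)}(0)=0=f^*$. Thus (i), (ii), (iv) and (v) fail.

Now start from $e$. The $s$-th iterate is $t_{n,s}e$ with $t_{n,s}\ge2^{-s}$, so (1) and induction give $t_{n,s}\to2^{-s}$. The distance between the two trajectories therefore diverges for every $s\ge2$, and (iii) fails too.

### 3.2 Uniform convergence can fail for least squares

Let $\mu$ be uniform on $[0,1)$ and let $\Gamma(f)=f/2$. Let $\Pi_J$ project onto the first $J$ elements of an orthonormal basis that begins with the constant $1$, and estimate by least squares. Assumptions 1–4 and (R) hold. For $J=1$, the estimator is half the sample mean of $f$.

Let $\mathcal F$ consist of $0$ and all functions $k\mathbf 1_I$, where $k\ge1$ and $I$ is a dyadic interval of length $2^{-k}$. For each $k$ there are finitely many such functions, each of norm $k2^{-k/2}$. Hence $\mathcal F$ is compact.

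For each $k$, one of these intervals contains $x_1$. The corresponding estimation error is at least $k/(2n)-k2^{-k-1}$, which is unbounded in $k$. So for $s=J=1$ the supremum in (ii) is almost surely infinite, for every $n$. Conclusion (ii) therefore cannot be added to Proposition 3(a).

## 4 Conclusion

Pointwise consistency controls an estimator at fixed inputs, but iteration feeds it inputs that move with the sample. Assumption E is exactly what is needed to obtain all five conclusions, and under it a single induction suffices. Like the original theorem, our results hold $J$ fixed while $n$ grows. Letting the two grow together would require quantitative versions of Assumptions 4 and E.

## Appendix A – Proofs

Fix $J$ and abbreviate $T=\Omega_J$, $T_n=\widehat\Omega_{n,J}$ and $T_n^{(s)}=\widehat\Omega^{(s)}_{n,J}$. By Assumptions 1 and 3, $T$ is $\kappa$-Lipschitz.

### A.1 Proof of Proposition 1

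**(ii)** Let $D_{n,s}=\sup_{f\in\mathcal F}\|T_n^{(s)}f-T^sf\|$, so that $D_{n,0}=0$. Suppose that $D_{n,s}\xrightarrow{p}0$, and let $T_n$ and $w_n$ refer to the sample of step $s+1$. Fix $0<\delta\le\varepsilon$ and a finite $\delta$-net $N$ inside the compact set $K=T^s(\mathcal F)$.

Given $f\in\mathcal F$, put $u=T_n^{(s)}f$ and $v=T^sf$, and choose $z\in N$ within $\delta$ of $v$. On the event $\{D_{n,s}\le\delta\}$ we have $\|u-z\|\le2\delta$, so

$$\begin{aligned}\|T_nu-Tv\|&\le\|T_nu-T_nz\|+\|T_nz-Tz\|+\|Tz-Tv\|\\&\le w_n(K,2\delta)+\max_{z'\in N}\|T_nz'-Tz'\|+\delta.\end{aligned}$$

The last line does not depend on $f$, so it bounds $D_{n,s+1}$ on that event. The event has probability tending to one, and the finite maximum is $o_p(1)$ by Assumption 4. Hence

$$\limsup_n\mathbb P(D_{n,s+1}>3\varepsilon)\le\limsup_n\mathbb P\big(w_n(K,2\delta)>\varepsilon\big).$$

By Assumption E, the right side vanishes as $\delta\downarrow0$. This completes the induction.

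**(i)** Taking $\mathcal F=\{f\}$ gives $r_n(f):=\|T_n^{(s)}f-T^sf\|=o_p(1)$.

**(iii)** The left side is at most $r_n(f)+r_n(g)+\kappa^s\|f-g\|$. If $f\ne g$, factor out $\|f-g\|$. If $f=g$, both sides are zero.

**(iv)** Since $Tf^*=\Pi_J(f^*)$, every $h$ satisfies $\|Th-f^*\|\le\kappa\|h-f^*\|+a_J$. Applying this $s$ times gives

$$\|T_n^{(s)}f-f^*\|\le r_n(f)+\kappa^s\|f-f^*\|+(1+\kappa+\dots+\kappa^{s-1})\,a_J.$$

**(v)** Assumption 3, applied at $f^*$, gives $a_J\to0$. Given $\varepsilon>0$, the deterministic terms in (iv) therefore sum to less than $\varepsilon/2$ for all large $s$ and $J$. For all such $s$ and $J$,

$$\lim_n\mathbb P\big(\|\widehat\Omega^{(s)}_{n,J}(f)-f^*\|>\varepsilon\big)=0.\qquad\square$$

### A.2 Proof of Proposition 2

We use two standard facts about a Polish space $Z$ and a complete probability space $(S,\mathcal A,\mathbb P)$.

- *Projection and selection* (Castaing and Valadier, 1977, Chapter III). If $B\in\mathcal A\otimes\mathcal B(Z)$, its projection onto $S$ belongs to $\mathcal A$. On that projection there is a measurable map $\zeta$ into $Z$ with $(\omega,\zeta(\omega))\in B$.
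- *Tightness* (Billingsley, 1999, Theorem 1.3). For every $\eta>0$, a random element of $Z$ lies in some compact set with probability greater than $1-\eta$.

Sufficiency is Proposition 1. For necessity, suppose that Assumption E fails. Then there are $J$, a compact $\mathcal F$, numbers $\varepsilon,\eta>0$ and indices $n_1<n_2<\cdots$ with

$$\mathbb P\big(w_{n_k}(\mathcal F,1/k)>\varepsilon\big)>\eta\quad\text{for all }k.$$

By selection, there are random $f_k\in\mathcal F$ and $g_k\in\mathcal H$ with $\|g_k-f_k\|\le1/k$ and

$$\mathbb P\big(\|T_{n_k}g_k-T_{n_k}f_k\|>\varepsilon\big)>\eta.$$

(Off the event $\{w_{n_k}(\mathcal F,1/k)>\varepsilon\}$, set both equal to a fixed element of $\mathcal F$.) By tightness, there is a compact $K_k\subseteq\{h:\operatorname{dist}(h,\mathcal F)\le1/k\}$ with $\mathbb P(g_k\notin K_k)<\eta/2$.

The set $K=\mathcal F\cup\bigcup_kK_k$ is compact. Indeed, a sequence in $K$ either has infinitely many terms in one of these compact pieces, or its distance to $\mathcal F$ tends to zero. In both cases it has a subsequence converging in $K$.

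With probability greater than $\eta/2$, we have $f_k,g_k\in K$ and

$$\varepsilon<\|T_{n_k}g_k-T_{n_k}f_k\|\le2\sup_{h\in K}\|T_{n_k}h-Th\|+\frac1k.$$

Thus (ii) fails on $K$ for $s=1$. $\square$

### A.3 Proof of Proposition 3

**(a)** Section A.1 derives (iii)–(v) from (i) without further use of Assumption E, so it suffices to prove (i). Suppose that $u_n=T_n^{(s)}f\xrightarrow{p}v=T^sf$, which is trivial for $s=0$.

The sample of step $s+1$ is independent of $u_n$. For that sample,

$$\mathbb E\big[\|\Gamma u_n-\Gamma v\|_n^2\mid u_n\big]=\|\Gamma u_n-\Gamma v\|^2\le\|u_n-v\|^2.$$

The conditional Markov inequality gives

$$\mathbb P(\|\Gamma u_n-\Gamma v\|_n>\varepsilon)\le\mathbb E\min\{1,\|u_n-v\|^2/\varepsilon^2\}\to0.$$

By (R) and Assumption 4,

$$\|T_nu_n-Tv\|\le C_n\|\Gamma u_n-\Gamma v\|_n+\|T_nv-Tv\|=o_p(1),$$

which completes the induction.

**(b)** By (R), $w_n(\mathcal F,\delta)\le C_n\|L\|_n\,\delta$. Since $\mathbb E\|L\|_n^2=\int L^2\,d\mu<\infty$, the coefficient of $\delta$ is $O_p(1)$. Assumption E follows. $\square$

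### A.4 Proof of Proposition 4

Let $u,u'$ be the functions fitted to $h=\Gamma f$ and $h'=\Gamma g$ on the same sample. Put $v=u-u'$ and $q=h-h'$.

**(a)** We use the standard argument that proximal maps are non-expansive (Moreau, 1965). The fitted function is linear in a coefficient vector $b$, which minimizes $\|h-u\|_n^2+p(b)$. The penalty $p$ is convex and does not depend on $h$. Standardization only changes its weights, and an intercept has weight zero.

Optimality along the segment between the two minimizers $b,b'$ gives

$$2\langle h-u,u'-u\rangle_n\le p(b')-p(b),\qquad 2\langle h'-u',u-u'\rangle_n\le p(b)-p(b').$$

Adding these yields $\|v\|_n^2\le\langle q,v\rangle_n$, so $\|v\|_n\le\|q\|_n$.

Take an $L^2(\mu)$-orthonormal basis of $\operatorname{span}(1,\psi_1,\dots,\psi_J)$. Its empirical Gram matrix tends to the identity by the law of large numbers. If $\rho_n$ is the least eigenvalue of that matrix, then $\rho_n\|v\|^2\le\|v\|_n^2$. Hence (R) holds with $C_n=\rho_n^{-1/2}\xrightarrow{p}1$.

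**(b)** Subtracting the two first order conditions and testing against $v$ gives

$$\|v\|_n^2+\lambda_n\|v\|_{\mathcal G}^2=\langle q,v\rangle_n.$$

By Cauchy–Schwarz, $\|v\|_n\le\|q\|_n$, and then $\lambda_n\|v\|_{\mathcal G}^2\le\|q\|_n^2$.

We compare the empirical and population norms through covariance operators, as is usual for kernel regression (Caponnetto and De Vito, 2007). Let $E_x:\mathcal G\to\mathbb R^m$ be evaluation at $x$. Put $\Sigma_n=n^{-1}\sum_iE_{x_i}^*E_{x_i}$ and $\Sigma=\mathbb E\Sigma_n$. The summands are i.i.d. and bounded in Hilbert–Schmidt norm, so $\mathbb E\|\Sigma_n-\Sigma\|_{HS}^2=O(1/n)$. Moreover,

$$\|v\|^2=\|v\|_n^2+\langle v,(\Sigma-\Sigma_n)v\rangle_{\mathcal G}\le\Big(1+\frac{\|\Sigma_n-\Sigma\|_{HS}}{\lambda_n}\Big)\|q\|_n^2.$$

The factor in parentheses is $O_p(1)$ because $\inf_n n\lambda_n^2>0$. This proves (R). $\square$
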